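# Sharp thresholds for recovering sparsest representations and approximations with concave penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardivel, Servien and Concordet proved that a concave surrogate of the $l^0$ "norm" returns a sparsest representation of any linear system once its parameter $\alpha$ is below an unspecified threshold. When a quadratic error is allowed, they proved that the minimizers approach the sparsest approximations. We show that $l^\alpha$ minimization is exact at every error level as soon as $\alpha\le \ln(1+1/s)/\ln(16K)$. Here $s$ is the optimal sparsity and $K$ is a condition number that involves at most $s$ columns at a time. No recovery condition is required, and the numerator is optimal for every $s$ and every error level. For representations of systems with integer entries bounded by $M$, we prove that the best threshold is $(2/3+o(1))/(s^2\ln(M\sqrt s))$, whatever the numbers of rows and columns. Finally, we characterize the families of penalties that are exact for all systems, and the systems for which all families are exact.

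**Keywords:** Sparsest representations, Sparsest approximations, $l^\alpha$ minimization, Concave penalties, Ill-conditioned integer matrices.

## 1 Introduction

Let $D=(d_1|\dots|d_p)$ be an $n\times p$ matrix of rank $n$, let $y\in\mathbb R^n$ and let $\epsilon\ge0$. A vector $x$ is *feasible* if $\|y-Dx\|^2\le\epsilon$, where $\|\cdot\|$ is the Euclidean norm. We are interested in the set

$$S_0^\epsilon:=\operatorname{argmin}\|x\|_0\ \text{ subject to }\ \|y-Dx\|^2\le\epsilon. \tag{$\mathcal P_0^\epsilon$}$$

Its elements are the sparsest representations of $y$ when $\epsilon=0$, and its sparsest $\epsilon$-approximations otherwise. We write $s$ for their number of nonzero coordinates. We assume $\|y\|^2>\epsilon$, so that $s\ge1$.

This problem is NP-hard [10], and the objective is commonly replaced by a surrogate. We call *penalty* a concave nondecreasing function $f$ on $\mathbb R_+$ with $f(0)=0$ and $f\not\equiv0$, and we set

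$$S_f^\epsilon:=\operatorname{argmin}F(x)\ \text{ subject to }\ \|y-Dx\|^2\le\epsilon,\qquad F(x):=\sum_{i=1}^pf(|x_i|). \tag{$\mathcal P_f^\epsilon$}$$

For $f(t)=t^\alpha$ we write $S_\alpha^\epsilon$. An *approximating family* is a family of penalties $(f_\alpha)_{0<\alpha<1}$ such that $f_\alpha(t)\to1$ as $\alpha\to0$, for every $t>0$. It is *exact* for $(D,y,\epsilon)$ if $S^\epsilon_{f_\alpha}\subset S_0^\epsilon$ for all small enough $\alpha$.

The main theorem of Tardivel, Servien and Concordet [15, Theorem 1] states that strictly increasing, strictly concave approximating families are exact when $\epsilon=0$. It gives no estimate of how small $\alpha$ must be. For $\epsilon>0$, these authors prove convergence towards $S_0^\epsilon$ [15, Theorem 3]. They observe that exactness sometimes holds and sometimes fails, and they leave the search for a criterion open.

Related results for linear constraints appear in [5, 8, 12, 13]. In particular, Peng, Yue and Li [12] prove that $S^0_\alpha\subset S_0^0$ when

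$$\alpha<\frac{\ln(1+1/s)}{\ln(r_+/r_-)}. \tag{1}$$

Here $r_+$ bounds the solutions, and $r_-$ is the smallest nonzero coordinate of a vertex of an auxiliary polytope. Even for $s=1$ and bounded integer entries, $r_-$ can be exponentially small in $n$. Yang, Chen and Xiang [19] extend the vertex argument to errors measured in the $l^1$ or $l^\infty$ norm. That argument needs a polyhedral feasible set, so it does not cover the Euclidean norm.

Other guarantees use restricted isometry constants, null space conditions or the unique representation property [3, 4, 6, 18]. They require, at least, that any $2s$ columns be independent. Wang, Yue and Peng [16] propose a threshold when the sparsest representation is unique, and ask for one without uniqueness. For quadratic constraints, exactness is known for capped penalties, which are constant outside a small neighbourhood of zero [11]. For the different problem of $l^0$-regularized least squares, exact penalties are characterized in [14].

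This article makes the theorem of [15] quantitative and sharp, and extends it to $\epsilon>0$.

- For all $D$, $y$ and $\epsilon\ge0$, we give a threshold for $l^\alpha$ minimization in which only sets of at most $s$ columns intervene. Its leading constant is optimal.
- For integer systems and $\epsilon=0$, we determine the best threshold up to a factor $1+o(1)$. It depends on neither $n$ nor $p$.
- For general penalties, we give necessary and sufficient conditions for exactness, first on the family and then on the system.

Section 2 states the thresholds, and Section 3 treats general penalties when $\epsilon>0$. Section 4 works out two examples and Section 5 concludes. The proofs are in the appendix.

## 2 Sharp thresholds for sparsest solutions

Set $r:=\sqrt\epsilon$. For $J\subset[\![1,p]\!]$, let $D_J$ be the matrix with columns $(d_i)_{i\in J}$, and let $r_J$ be the distance from $y$ to their span, with $r_\emptyset=\|y\|$. A set $I$ is *optimal* if $|I|=s$ and $r_I\le r$. By minimality of $s$, the columns of $D_I$ are then independent. With $\sigma_{\min}$ denoting the smallest singular value, define

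$$L:=\max_i\|d_i\|,\qquad \sigma:=\min_{I\text{ optimal}}\sigma_{\min}(D_I),\qquad \gamma:=\min\{r_J-r:\ |J|\le s,\ r_J>r\},$$

$$m:=\frac\gamma L,\qquad b:=\frac{\|y\|}{\sigma},\qquad K:=\frac bm=\frac{L\|y\|}{\sigma\gamma}.$$

These numbers are positive and finite for every system. Taking $J=\emptyset$ gives $r+\gamma\le\|y\|$, so $K\ge L/\sigma\ge1$. Our first result covers representations and approximations together.

**Theorem 1** *For every $D$, $y$ and $\epsilon\ge0$,*

$$0<\alpha\le\frac{\ln(1+1/s)}{\ln(16K)}\quad\Longrightarrow\quad S_\alpha^\epsilon\subset S_0^\epsilon .$$

The proof does not bound the smallest nonzero coordinate of a competitor. It bounds the total mass outside its $s$ largest coordinates. If this mass is small, removing it and restoring feasibility lowers the cost. If it is large, the competitor costs more than a sparsest solution.

The numerator in Theorem 1 cannot be increased.

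**Proposition 1** *Let $s\ge1$, $\epsilon\ge0$ and $c>\ln(1+1/s)$. There are systems with optimal sparsity $s$ and arbitrarily large $K$ such that $S_\alpha^\epsilon\cap S_0^\epsilon=\emptyset$ for $\alpha=c/\ln(16K)$.*

When $\epsilon=0$, two values of an arbitrary penalty are enough to certify the inclusion.

**Proposition 2** *Let $\epsilon=0$ and $a:=b/((s+1)K)^2$. If a penalty satisfies $(s+1)f(a)>sf(b)$, then $S_f^0\subset S_0^0$.*

Every approximating family satisfies this inequality for small $\alpha$. Since subtracting $f_\alpha(0)$ does not change the minimizers, Proposition 2 contains [15, Theorem 1], without its strictness assumptions.

The number $K$ may be hard to compute. For integer data we can dispense with it. Given integers $s,M\ge1$, consider all systems $Dx=y$, of any dimensions, that have optimal sparsity $s$ and integer entries in $[-M,M]$. Let $\alpha^*(s,M)$ be the supremum of the $\alpha_0\le1$ such that $S_\alpha^0\subset S_0^0$ for all these systems and all $0<\alpha<\alpha_0$.

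**Theorem 2** *For all $s,M\ge1$,*

$$\alpha^*(s,M)\ \ge\ \frac{2}{3(s+1)(s+2)\ln(M\sqrt{s+1})}. \tag{2}$$

*This bound is asymptotically attained: as $s\to\infty$, uniformly in $M\ge1$,*

$$\alpha^*(s,M)=\frac{2/3+o(1)}{s^2\ln(M\sqrt s)} .$$

For instance, the best threshold for entries in $\{-1,0,1\}$ is $(4/3+o(1))/(s^2\ln s)$. The right-hand side of (2) decreases with $s$. A valid exponent can therefore be computed from $M$ and any upper bound on $s$, such as the sparsity of a basis pursuit solution.

The constant $2/3$ comes from two effects. Put $B=M\sqrt{s+1}$. All the nonzero coordinates of a sparsest representation can be about $B^s$, while the $j$-th largest coordinate of a competitor can be about $B^{-j}$. On the logarithmic scale these effects contribute $s^2\ln B$ and $\frac12s^2\ln B$. To realize both in one system, we adapt the construction of Håstad [7] and Alon and Vũ [1]; see also [2].

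## 3 Sparsest $\epsilon$-approximations with general penalties

By Theorem 1, the family $t^\alpha$ is always exact. The family $t/(t+\alpha)$ is not, as noted in [15]. The next theorem identifies the difference between them. Throughout, $f'$ denotes the right derivative.

**Theorem 3** *An approximating family is exact for every $(D,y,\epsilon)$ if and only if*

$$\forall a>0,\qquad \lim_{\alpha\to0}\ \sup_{0<t\le1}\frac{f_\alpha'(a)\sqrt t}{f_\alpha(t)}=0. \tag{3}$$

Capped penalties satisfy (3), because $f'_\alpha(a)=0$ for small $\alpha$. For any approximating family, concavity gives

$$0\le f_\alpha'(a)\le\frac{f_\alpha(a)-f_\alpha(a/2)}{a/2}\longrightarrow0,\qquad f_\alpha(t)\ge tf_\alpha(1)\quad(0\le t\le1). \tag{4}$$

Hence $t\mapsto f_\alpha(\sqrt t)$ always satisfies (3). *Composing any approximating family with the square root makes it exact for all systems and all error levels.*

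We now fix the system and let the family vary. For an optimal set $I$, let $x^I\in S_0^\epsilon$ be the least squares fit of $y$ supported in $I$. We call $x^I$ a *tangent point* if $r_I=r>0$. When $\epsilon>0$, the set $S_0^\epsilon$ is a finite disjoint union of ellipsoids, and the tangent points are the ellipsoids reduced to one point.

**Theorem 4** *All approximating families are exact for $(D,y,\epsilon)$ if and only if there is $\eta\in(0,1)$ such that, for every tangent point $x$ and every penalty $g$,*

$$\min_{x'\in S_0^\epsilon}\sum_{i=1}^pg(|x'_i|)\ \le\ \sum_{i=1}^pg\big((1-\eta)|x_i|\big). \tag{5}$$

When $s=1$, this says that no tangent point has minimal norm in $S_0^\epsilon$. The condition holds trivially when there is no tangent point. Thus, for given $D$ and $y$, every approximating family is exact for every $\epsilon$ outside the finite set $\{r_J^2:J\subset[\![1,p]\!]\}$. In the opposite direction we have the following result.

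**Proposition 3** *If $f$ is a strictly increasing penalty with $f'(0)<\infty$, then $S_f^\epsilon$ contains no tangent point. In particular, $S_f^\epsilon\cap S_0^\epsilon=\emptyset$ when $\epsilon=\min_{|J|=s}r_J^2>0$.*

## 4 Examples

### 4.1 Dependence on the dimension

For $n\ge2$, consider the $n$ equations $x_0+x_1=1$ and $x_j=2x_{j+1}$, $1\le j<n$. Here $s=1$. The representation $(0,1,1/2,\dots,2^{1-n})$ forces $r_+/r_-\ge2^{n-1}$, so (1) certifies only exponents below $1/(n-1)$.

On the other hand, $L=\sqrt5$, $\sigma=\|y\|=1$ and $\gamma=1/\sqrt2$, so $K=\sqrt{10}$. Theorem 1 certifies every $\alpha\le0.17$, for all $n$. The gain over (1) is therefore unbounded, although we do not claim a gain on each individual system.

### 4.2 Two discs

Figure 1 of [15] takes $D=\mathrm{Id}_2$ and $\epsilon=4$; our results do not require $p>n$. For $y=(3,1.9)$ there is no tangent point, so every approximating family is exact.

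For $y=(3,2)$, the only sparsest approximation is the tangent point $(3,0)$. By Proposition 3, the penalties $t/(t+\alpha)$ and $\arctan(t/\alpha)$ miss it for every $\alpha$. Since $K=\sqrt{13}$, Theorem 1 shows that $l^\alpha$ minimization returns it for every $\alpha\le0.17$.

## 5 Conclusion

We have obtained sharp exponents below which $l^\alpha$ minimization gives exactly a sparsest representation or approximation. For general concave penalties, tangent points are the only obstruction to exactness, and (3) describes the families that always overcome it. These results concern global minimizers. They do not guarantee that an iterative method, such as the one in [15], reaches such a minimizer.

## 6 Appendix

We write $z_J$ for the vector obtained from $z$ by setting the coordinates outside $J$ to zero. We write $T_j(z)$ for the sum of the $|z_i|$ after the $j$ largest have been removed, ties being broken arbitrarily. A feasible $z$ lies outside $S_0^\epsilon$ exactly when $T_s(z)>0$.

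The set $S_f^\epsilon$ is nonempty, by the argument of [15, Lemmas 1 and 4]. Suppose that the columns in the support of a feasible vector are dependent, and move along a kernel direction within that support. The function $F$ is concave and nonnegative until a coordinate vanishes, so some coordinate can be cancelled without increasing $F$. It is thus enough to minimize over the feasible vectors supported on independent columns. They form a compact set, and $F$ is lower semicontinuous.

For an optimal $I$ we have $\|x^I\|\le\|y\|/\sigma=b$. Therefore

$$F(z)\le sf(b)\qquad\text{for all }z\in S_f^\epsilon. \tag{6}$$

### 6.1 Proof of Theorem 1 and of Propositions 1 and 2

The first lemma bounds the cost of a vector with large tails. Part i) is a standard majorization argument [9].

**Lemma 1** *Let $z\in\mathbb R^p$.*

*i) If $\tau_0\ge\dots\ge\tau_s\ge0$ and $T_j(z)\ge\tau_j$ for $0\le j\le s$, then $F(z)\ge\sum_{j=0}^sf(\tau_j/(s+1))$ for every penalty $f$.*

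*ii) If $0<\alpha\le1/(s+1)$, then $\|z\|_\alpha^\alpha\ge(s+1)T_s(z)^\alpha$.*

**Proof:** i) On a finite subset of $\mathbb R_+$, a penalty agrees with a nonnegative combination of functions $\min(\cdot,u)$, $u>0$, by piecewise linear interpolation. We may thus assume $f=\min(\cdot,u)$. If exactly $k$ coordinates have modulus larger than $u$, then $F(z)=ku+T_k(z)$. For $k>s$ the claim is immediate. For $k\le s$, the terms $j<k$ of the sum total at most $ku$, and the others total at most $\tau_k\le T_k(z)$.

ii) Assume $t:=T_s(z)>0$. Let $\nu$ be the $(s+1)$-th largest modulus and set $k:=t/\nu\ge1$. Since $u^\alpha\ge u\nu^{\alpha-1}$ on $[0,\nu]$, the arithmetic-geometric mean inequality gives

$$\|z\|_\alpha^\alpha\ge(s+k)\nu^\alpha\ge(s+1)k^{1/(s+1)}\nu^\alpha\ge(s+1)t^\alpha.\qquad\square$$

The second lemma shows that a small tail can be removed. Its square root term is of the kind familiar from error bounds for convex quadratic inequalities [17]. For an optimal $I$, set

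$$\rho_I:=\sqrt{r^2-r_I^2},\qquad\omega_I(t):=\frac{Lt+\sqrt{\rho_I^2+2rLt}-\rho_I}{\sigma}\le\frac{Lt+\sqrt{2rLt}}\sigma .$$

**Lemma 2** *The nonzero coordinates of the elements of $S_0^\epsilon$ have modulus at least $m$.*

*Let $z$ be feasible, let $I$ index its $s$ largest moduli, and assume $t:=T_s(z)<m$. Then $I$ is optimal, $|z_i|\ge m-t$ for $i\in I$, and some $x\in S_0^\epsilon$ with support $I$ satisfies $\|x-z_I\|\le\omega_I(t)$. If moreover $z\in S_f^\epsilon$, then*

$$f(t)\le F(z_{I^c})\le\sum_{i\in I}\big(f(|x_i|)-f(|z_i|)\big). \tag{7}$$

**Proof:** Let $v$ be feasible, and let $J$ satisfy $|J|\le s$ and $r_J>r$. Then

$$r+\gamma\le r_J\le\|y-Dv_J\|\le r+L\|v_{J^c}\|_1,$$

so $\|v_{J^c}\|_1\ge m$. For $v\in S_0^\epsilon$, taking for $J$ its support minus one index proves the first claim. For $v=z$, the choice $J=I$ shows that $I$ must be optimal, and $J=I\setminus\{i\}$ gives $|z_i|+t\ge m$.

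Let $P$ be the orthogonal projection onto the range of $D_I$. A vector $x$ supported in $I$ is feasible if and only if $\|Py-Dx\|\le\rho_I$. Put $w:=Dz_{I^c}$, so that $\|w\|\le Lt$. Feasibility of $z$ gives

$$\|Py-Dz_I-Pw\|^2\le r^2-\|(\mathrm{Id}-P)(y-w)\|^2\le\rho_I^2+2rLt .$$

Hence, within the range of $D_I$, the point $Dz_I$ is at distance at most $\sigma\omega_I(t)$ from the ball of centre $Py$ and radius $\rho_I$. Writing its projection onto this ball as $Dx$, with $x$ supported in $I$, gives the required vector.

Finally, (7) follows from the subadditivity of $f$ and from $F(z)\le F(x)$. $\square$

**Proof of Theorem 1:** The assumption gives $(16K)^\alpha\le1+1/s$ and $\alpha\le1/(2s)\le1/(s+1)$. Set $\mu:=m/2$ and $N:=2K$, so that $b=N\mu$. Suppose that $z\in S_\alpha^\epsilon$ and $t:=T_s(z)>0$.

If $t\ge\mu$, Lemma 1 ii) gives $\|z\|_\alpha^\alpha\ge(s+1)\mu^\alpha>s(N\mu)^\alpha$, which contradicts (6).

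Thus $t=v^2\mu$ with $0<v<1$, and Lemma 2 applies. We have $|z_i|\ge\mu$ on $I$, and

$$\omega_I(t)\le\frac{v^2\gamma/2+v\sqrt{r\gamma}}\sigma\le\frac{v(r+\gamma)}\sigma\le Nv\mu .$$

The increments of a concave function are nonincreasing. Dividing (7) by $\mu^\alpha$ therefore gives

$$v^{2\alpha}\le s\big((1+Nv)^\alpha-1\big). \tag{8}$$

Assume first that $Nv\le1$. Since $2\alpha\le1$, the right-hand side of (8) is at most $s\alpha Nv\le s\alpha N^{2\alpha}v^{2\alpha}$. Moreover,

$$s\alpha N^{2\alpha}<\frac{s(1+1/s)^2\ln(1+1/s)}{\ln16}\le1,$$

because the numerator equals $\ln16$ for $s=1$ and is at most $9/4$ for $s\ge2$. This contradicts (8).

Assume now that $Nv>1$, and put $X:=v^\alpha\in(0,1)$. The right-hand side of (8) is at most

$$s(2N)^\alpha X-s<(s+1)X-s\le X^2,$$

where the last inequality is $(1-X)(s-X)\ge0$. This again contradicts (8). $\square$

**Proof of Proposition 1:** For $(u,v)\in\mathbb R^s\times\mathbb R^{s+1}$, write the $2s$ equations

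$$u_1+v_1=1,\qquad u_i=u_1\ \ (2\le i\le s),\qquad v_j=v_1\ \ (2\le j\le s+1)$$

as $A_1u+A_2v=y_0$. Their solutions are $(\lambda\mathbf 1,(1-\lambda)\mathbf 1)$, $\lambda\in\mathbb R$. So the columns of $A_1$ form the only set of at most $s$ columns whose span contains $y_0$. Choose $Y>0$ so large that $y:=Yy_0$ is at distance greater than $r$ from the span of every other such set.

Take $D:=(\delta A_1|A_2)$ with $0<\delta\le1$. The optimal sparsity is $s$. The numbers $L=\sqrt{s+1}$, $\gamma$ and $m$ do not depend on $\delta$, and $K=K_1/\delta$ for a constant $K_1$. By Lemma 2 for $\delta=1$ and rescaling, the nonzero coordinates of every element of $S_0^\epsilon$ have modulus at least $m/\delta$.

Let $\alpha=c/\ln(16K)$ and $\delta\to0$. Every element of $S_0^\epsilon$ costs at least $s(m/\delta)^\alpha$, which tends to $se^c>s+1$. The feasible point $(0,Y\mathbf 1)$ costs $(s+1)Y^\alpha$, which tends to $s+1$. $\square$

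**Proof of Proposition 2:** Suppose that $z\in S_f^0$ and $t:=T_s(z)>0$. Set $\theta:=(s+1)a=m/((s+1)K)$. If $t\ge\theta$, Lemma 1 i) gives $F(z)\ge(s+1)f(a)$, which contradicts (6).

Hence $t<\theta<m$, and Lemma 2 applies with $\omega_I(t)=Lt/\sigma\le Kt$. A chord of $f$ whose right endpoint is at least $m$ has slope at most $f(m)/m\le f(b)/m$. So (7) gives $f(t)\le sKtf(b)/m$. Concavity also gives $f(t)\ge tf(\theta)/\theta\ge(s+1)Ktf(a)/m$. Together these contradict the assumption. $\square$

### 6.2 Proof of Theorem 2

The next two lemmas provide the extremal systems. The first is a variant, for entries bounded by $M$, of the construction in [1, 7]. The idea of using a system that is triangular in the Walsh basis is taken from these works.

**Lemma 3** *Let $q=2^k$ with $k\ge3$. There is an invertible $q\times q$ integer matrix $Q$ with entries in $[-M,M]$ such that $w:=Q^{-1}e_1$ has no zero coordinate and*

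$$\Gamma:=\|w\|_\infty\ge\Gamma_0:=(M/2)^{q-1}q^{q/2-1}>1 .$$

**Proof:** Index the coordinates by $u=(u_0,\dots,u_{k-1})\in\{-1,1\}^k$. For $0\le i<q$, let $\chi_i(u)$ be the product of the $u_l$ over the positions $l$ of the binary ones of $i$. The $\chi_i$ form an orthogonal basis, and $\|\chi_i\|^2=q$. We choose the rows $a_0,\dots,a_{q-1}$ of $Q$ and the coefficients of $w=\sum_ic_i\chi_i$ successively, starting from $a_0:=\chi_0$ and $c_0:=1/q$.

Let $i\ge1$ have $h$ binary ones. Let $U$ be the set of their positions, the lowest one excepted. The positions in $U$ are also binary ones of $i-1$. For signs $(\theta_l)_{l\in U}$, define

$$a_i:=M\chi_{i-1}-\frac{\chi_{i-1}+\chi_i}2\prod_{l\in U}\frac{1+\theta_lu_l}2 .$$

Each entry of $a_i$ is $M\chi_{i-1}(u)$ or $(M-1)\chi_{i-1}(u)$. Put $[J]:=\sum_{l\in J}2^l$. After expanding the product, the equation $\langle a_i,w\rangle=0$ reads

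$$c_i=(M2^h-1)c_{i-1}-\sum_{\emptyset\ne J\subset U}\Big(\prod_{l\in J}\theta_l\Big)\big(c_{i-1-[J]}+c_{i-[J]}\big).$$

The last sum involves only coefficients already defined, and its mean over all choices of signs is zero. Choose signs for which it is nonpositive. Then

$$c_i\ge(M2^h-1)c_{i-1}\ge M2^{h-1}c_{i-1}.$$

In the basis $(\chi_i)$, the rows form a triangular matrix with nonzero diagonal, so $Q$ is invertible. The integers below $q$ have $kq/2$ binary ones in total. Hence

$$\|w\|_\infty\ge\langle w,\chi_{q-1}\rangle/q=c_{q-1}\ge\Gamma_0 .$$

Finally, the $c_i$ are nondecreasing and $c_0<c_3\le c_{q-2}$. So $c_{q-1}\ge(q-1)c_{q-2}>\sum_{i<q-1}c_i$, and no coordinate of $w$ vanishes. $\square$

We say that $v\in\mathbb R^N$ is *$M$-determined* if it has no zero coordinate and spans the solution set of $N-1$ homogeneous equations with integer coefficients in $[-M,M]$.

**Lemma 4** *Let $q$ be as in Lemma 3 and $s\ge q+2$. Put $\ell:=\lfloor s/q\rfloor$ and $\ell':=\lfloor(s-q-2)/q\rfloor$.*

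*i) There is an $M$-determined $z\in\mathbb R^{s+1}$ with $z_\kappa=\|z\|_\infty=1$ for some $\kappa$. It has $\ell$ disjoint groups of $q$ coordinates whose moduli are at most $1,\Gamma_0^{-1},\dots,\Gamma_0^{-(\ell-1)}$ respectively.*

*ii) There is an $M$-determined $x\in\mathbb R^s$ with $|x_i|\ge\Gamma_0^{\ell'}$ for all $i$, and a linear form $\varphi$ with coefficients in $\{-1,0,1\}$ such that $\varphi(x)=1$.*

**Proof:** We first build a chain of any length $N\ge1$. Start with one unknown $t_0$, and append $h:=\lfloor(N-1)/q\rfloor$ blocks $w^{(1)},\dots,w^{(h)}$ of $q$ unknowns. Impose $Qw^{(j)}=t_{j-1}e_1$, where for $j\ge1$ the symbol $t_j$ denotes the coordinate of $w^{(j)}$ at a fixed position where $|w|$ is maximal. Set the remaining unknowns equal to $t_0$.

There are $N-1$ equations, each involving at most $q+1$ unknowns. The solution $v$ with $v_1=t_0=1$ is $M$-determined. Its $j$-th block has sup norm $\Gamma^j$, and $|v_\kappa|=\|v\|_\infty=\Gamma^h$ for some $\kappa$.

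i) Take $N=s+1$ and $z:=v/v_\kappa$.

ii) Take $N=s-q-1$, so that $h=\ell'$. Introduce $s$ unknowns $\xi_1,\dots,\xi_N,W_1,\dots,W_{q+1}$. In each equation of the chain, replace the $i$-th unknown by $\xi_i-\operatorname{sign}(v_i)W_j$, using distinct indices $j$ for the distinct unknowns of that equation. The coefficients remain in $[-M,M]$. Add the $q+1$ equations

$$W_1=\dots=W_{q+1},\qquad\xi_\kappa=\operatorname{sign}(v_\kappa)(W_1+W_2).$$

This makes $s-1$ equations. They say that $\xi-W_1\operatorname{sign}(v)=\lambda v$ for some $\lambda$, and that every $W_j$ equals $\lambda|v_\kappa|$. Their solution set is thus spanned by

$$x:=\big(v+\Gamma^{\ell'}\operatorname{sign}(v),\ \Gamma^{\ell'},\dots,\Gamma^{\ell'}\big).$$

The form $\varphi:=\xi_1-W_1$ satisfies $\varphi(x)=v_1=1$. $\square$

**Proof of Theorem 2:** Put $B:=M\sqrt{s+1}$, so that $B^2\ge s+1\ge2$.

*Lower bound.* By Hadamard's inequality, each minor of $(D|y)$ of order $j\le s+1$ has modulus at most $B^j$. Nonzero minors have modulus at least $1$. By Cramer's rule, the elements of $S_0^0$ have sup norm at most $B^s$.

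Let $\alpha$ be at most the right-hand side of (2). Suppose that $z\in S_\alpha^0$ and $t:=T_s(z)>0$. By minimality,

$$\|z\|_\alpha^\alpha\le sB^{s\alpha}. \tag{9}$$

Let $I_j$ index the $j$ largest moduli of $z$.

We first show that $I:=I_s$ is not optimal. Otherwise, let $x$ be the representation supported in $I$. Apply Cramer's rule to $D(x-z_I)=Dz_{I^c}$, on $s$ rows where $D_I$ is invertible. It gives $|x_i-z_i|\le B^st$ for $i\in I$. Let $\nu$ be the $(s+1)$-th largest modulus of $z$ and $k:=t/\nu\ge1$. Minimality of $z$ and concavity yield

$$k\nu^\alpha\le\|z_{I^c}\|_\alpha^\alpha\le\|x\|_\alpha^\alpha-\|z_I\|_\alpha^\alpha\le s\nu^\alpha\big((1+kB^s)^\alpha-1\big)\le sk\nu^\alpha\big((1+B^s)^\alpha-1\big).$$

Hence $(1+B^s)^\alpha\ge1+1/s$. This is impossible, since

$$\alpha\ln(1+B^s)\le\alpha(s+2)\ln B<\frac1{s+1}<\ln(1+1/s).$$

So for each $0\le j\le s$, the vector $y$ lies outside the range of $D_{I_j}$. Choose $J\subset I_j$ indexing a basis of this range, and $|J|+1$ rows on which $\det(D_J|y)\ne0$. On these rows,

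$$1\le|\det(D_J|y)|=\Big|\sum_{i\notin I_j}z_i\det(D_J|d_i)\Big|\le B^{j+1}T_j(z).$$

We apply Lemma 1 i) with $\tau_j=B^{-j-1}$, and use $s+1\le B^2$ and $e^{-u}>1-u$ for $u>0$. This gives

$$B^{-s\alpha}\|z\|_\alpha^\alpha\ge\sum_{j=0}^sB^{-(s+j+3)\alpha}>s+1-\tfrac32(s+1)(s+2)\,\alpha\ln B\ge s,$$

which contradicts (9) and proves (2).

*Upper bound.* For large $s$, let $q$ be a power of two with $s/\ln s\le q<2s/\ln s$. Take $x,\varphi,z,\kappa$ from Lemma 4. On $(u,v)\in\mathbb R^s\times\mathbb R^{s+1}$, impose the $s-1$ equations that express $u\in\mathbb Rx$, the $s$ equations that express $v\in\mathbb Rz$, and

$$\varphi(u)+v_\kappa=1 .$$

This is a $2s\times(2s+1)$ system with integer entries in $[-M,M]$. Its solutions form the line $\{(\lambda x,(1-\lambda)z):\lambda\in\mathbb R\}$. So it has full row rank, and its unique sparsest representation is $(x,0)$, which has $s$ nonzero coordinates.

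As $s\to\infty$, we have $\ell\to\infty$ and $q\ell\sim q\ell'\sim s$. We also have $\ln\Gamma_0\sim q\ln B$ uniformly in $M$, because $\ln q\sim\ln s$. Fix $c>2/3$ and set $\alpha:=c/(s^2\ln B)$. Then $\alpha\ell\ln\Gamma_0$ and $\alpha\ell'\ln\Gamma_0$ are both equivalent to $c/s$. Therefore

$$\|x\|_\alpha^\alpha\ge s(1+\alpha\ell'\ln\Gamma_0)=s+c+o(1),$$

$$\|z\|_\alpha^\alpha\le s+1-q\sum_{j=0}^{\ell-1}\big(1-\Gamma_0^{-j\alpha}\big)=s+1-\frac c2+o(1).$$

Since $c>1-c/2$, the representation $(0,z)$ costs less than $(x,0)$ for all large $s$, uniformly in $M$. Thus $\alpha^*(s,M)\le c/(s^2\ln B)$. As $c>2/3$ is arbitrary and $\ln B\sim\ln(M\sqrt s)$ uniformly in $M$, the theorem follows. $\square$

### 6.3 Proof of Theorems 3 and 4 and of Proposition 3

Lemma 5 shows that exactness can fail only near a tangent point. Lemma 6 provides feasible competitors near such a point.

**Lemma 5** *Suppose that an approximating family is not exact for $(D,y,\epsilon)$. Then there are a tangent point $x$ with support $I$, a constant $C$, a sequence $\alpha_k\to0$ and points $z^k\in S^\epsilon_{f_{\alpha_k}}$ such that $z^k\to x$, $t_k:=\|z^k_{I^c}\|_1>0$ and*

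$$f_{\alpha_k}(t_k)\le Cf'_{\alpha_k}(m/2)\sqrt{t_k}.$$

**Proof:** Take $\alpha_k\to0$ and $z^k\in S^\epsilon_{f_{\alpha_k}}\setminus S_0^\epsilon$. Along a subsequence, the same set $I$ indexes the $s$ largest moduli of every $z^k$, and $t_k=T_s(z^k)>0$. Lemma 1 i) and (6) give

$$(s+1)f_{\alpha_k}\big(t_k/(s+1)\big)\le sf_{\alpha_k}(b).$$

Hence $t_k\to0$, since a subsequence bounded away from zero would give $s+1\le s$ in the limit. Discard the terms with $t_k>\min(1,m/2)$. Lemma 2 then shows that $I$ is optimal and that

$$f_{\alpha_k}(t_k)\le sf'_{\alpha_k}(m/2)\,\omega_I(t_k).$$

If $r=0$ or $\rho_I>0$, then $\omega_I(t)=O(t)$, and this inequality contradicts (4). So $r_I=r>0$, and the tangent point $x:=x^I$ is the only feasible vector supported in $I$. The conclusions follow from $\|x-z_I^k\|\le\omega_I(t_k)=O(\sqrt{t_k})$. $\square$

**Lemma 6** *For every tangent point $x$, there are $j\notin\operatorname{supp}(x)$ and $\beta\in\mathbb R$ such that $x(\delta):=(1-\delta)x+\beta\delta^2e_j$ is feasible for all small $\delta>0$.*

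**Proof:** The residual $w:=y-Dx$ is nonzero and orthogonal to the columns in the support of $x$. Since $D$ has rank $n$, some other column satisfies $\langle w,d_j\rangle\ne0$. Now

$$\|y-Dx(\delta)\|^2=\epsilon+\delta^2\big(\|Dx\|^2-2\beta\langle w,d_j\rangle\big)+O(\delta^3).$$

It suffices to choose $\beta$ so that the coefficient of $\delta^2$ is negative. $\square$

**Proof of Theorem 3:** Condition (3) with $a=m/2$ excludes the inequality of Lemma 5, so it is sufficient.

Suppose that (3) fails. Then there are $a,C>0$, $\alpha_k\to0$ and $t_k\in(0,1]$ such that

$$0<f_{\alpha_k}(t_k)\le Cf'_{\alpha_k}(a)\sqrt{t_k}.$$

By (4), $t_k\to0$. Choose $c>0$ so small that $r:=4c^2C^2<ca$, and take

$$D=\begin{pmatrix}c&0&0\\0&1&1\end{pmatrix},\qquad y=\begin{pmatrix}ca\\r\end{pmatrix},\qquad\epsilon=r^2 .$$

Then $S_0^\epsilon=\{(a,0,0)\}$. The point $(a-2C\sqrt{t_k},t_k,0)$ has squared error $r^2-rt_k+t_k^2$, so it is feasible for large $k$. By concavity, its cost is then at most

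$$f_{\alpha_k}(a)-2C\sqrt{t_k}\,f'_{\alpha_k}(a)+f_{\alpha_k}(t_k)<f_{\alpha_k}(a).$$

Hence the family is not exact for this system. $\square$

**Proof of Theorem 4:** As before, a capital letter denotes the sum of a penalty over the coordinates.

Assume (5), and suppose that some family is not exact. With the notation of Lemma 5, we have $|z_i^k|\ge(1-\eta)|x_i|$ on $I$ for large $k$. Since $t_k>0$,

$$F_{\alpha_k}(z^k)>F_{\alpha_k}((1-\eta)x)\ge\min_{S_0^\epsilon}F_{\alpha_k}.$$

This contradicts the minimality of $z^k$.

Conversely, assume that the condition fails for every $\eta$. There are finitely many tangent points, so Lemma 6 holds for all of them with $|\beta|\le C$ and $\delta\le\delta_0$, for some $C$ and $\delta_0\in(0,1)$. Fix $0<\alpha<\min(1,m)$, and choose $0<\eta\le\delta_0/2$ such that

$$4C\eta^2(\alpha^{-1}+\alpha)<\alpha\eta m. \tag{10}$$

There are a tangent point $x$ and a penalty $g$ such that $G(x')>G((1-\eta)x)$ for all $x'\in S_0^\epsilon$. Let $a$ be the smallest nonzero modulus of a coordinate of $(1-\eta)x$. We have $g'(a)>0$, since otherwise $G(x)=G((1-\eta)x)$. Define

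$$h(t):=t\quad(t\le a),\qquad h(t):=a+\frac{g(t)-g(a)}{g'(a)}\quad(t\ge a).$$

This is a penalty with $h(t)\le t$. By concavity of $g$, it is at least $a+(g-g(a))/g'(a)$ everywhere, with equality on $[a,\infty)$. All the vectors being compared have exactly $s$ nonzero coordinates, so

$$H(x')>H((1-\eta)x)\qquad\text{for all }x'\in S_0^\epsilon .$$

The smallest nonzero coordinate of $x$ has modulus at least $m$, and its contribution gives $H((1-2\eta)x)\le H((1-\eta)x)-\eta m$.

Set $f_\alpha(t):=\min(t/\alpha,1)+\alpha h(t)$. Although $h$ depends on $\alpha$, the bound $0\le h(t)\le t$ shows that these penalties form an approximating family; the choice for larger $\alpha$ is irrelevant. By (10), the feasible point $x(2\eta)$ satisfies

$$F_\alpha(x(2\eta))\le s+\alpha H((1-\eta)x)-\alpha\eta m+4C\eta^2(\alpha^{-1}+\alpha)<s+\alpha H(x')=F_\alpha(x')$$

for every $x'\in S_0^\epsilon$. The last equality uses $\alpha<m$ and Lemma 2. This family is therefore not exact. $\square$

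**Proof of Proposition 3:** Let $x$ be a tangent point and let $x(\delta)$ be as in Lemma 6. Concavity gives

$$F(x(\delta))\le F(x)-\delta\sum_{i\in\operatorname{supp}(x)}|x_i|f'(|x_i|)+f'(0)|\beta|\delta^2 .$$

A strictly increasing concave function on $\mathbb R_+$ has a positive right derivative, so $F(x(\delta))<F(x)$ for small $\delta$. Finally, if $\epsilon=\min_{|J|=s}r_J^2>0$, then $r_I=r$ for every optimal $I$, and all the elements of $S_0^\epsilon$ are tangent points. $\square$
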